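# The number of unspecialized local minima in wide soft-committee machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local minima of the training error are counted rigorously for a soft-committee machine with $K$ normalized hidden units, learning an orthonormal teacher with $L\asymp K$ units from $P=\alpha NKL^2$ Gaussian examples. The activation is a smooth odd sigmoid, and the input dimension $N$ tends to infinity before $K$. We count, at resolution $K^{-3}$, the minima on the unspecialized plateau, where the squared overlaps have a bounded sum. For a typical training set their number is $\exp(NK[\Sigma(\alpha)+o(1)])$ when the explicit function $\Sigma$ is positive, and zero when it is negative. For error-function units, $\Sigma\approx0.099$ up to $\alpha\approx0.96$; it then decreases and vanishes at $\alpha\approx1.90$. The last plateau minima of a matching student therefore disappear at $P\approx1.90\,NK^3$.

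&nbsp;

A layered network learns a rule only after its hidden units have specialized. Before this happens it stays on a plateau, where each student unit overlaps about equally with all teacher units [1,2]. Biehl, Schlösser and Ahr [1] analysed off-line training of soft-committee machines at high temperature $1/\beta$. They found that the plateau remains metastable up to $P=4\pi NK^2/\beta$ examples, and asked for the low-temperature picture. The replica calculation [3] treats $P\propto NK$, where the plateau never loses stability. The rigorous theory [4] concerns Bayesian inference rather than the training error.

At zero temperature the metastable states are the local minima of a non-Gaussian random function. Their expected number has been studied for single units [5,6,8] and bounded for general multi-index models [7]. A large expectation does not show that a typical training set has any such minima, and the typical count in [5] rests on replicas. For Gaussian spin glasses the two counts have been connected by second moments [9,10].

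In this Letter we determine the typical number of plateau minima of a wide committee, and the sharp point at which they disappear. The student may be larger or smaller than the teacher, and no symmetry among its units is assumed.

The student is a $K\times N$ matrix $J$ with unit rows, and the teacher is an $L\times N$ matrix $B$ with orthonormal rows. A standard normal input $\xi$ produces fields $x=J\xi$, $y=B\xi$ and outputs
$$\sigma=K^{-1/2}\sum_i g(x_i),\qquad \tau=L^{-1/2}\sum_j g(y_j).$$
The training error is $\varepsilon_t=\langle(\sigma-\tau)^2/2\rangle$, where $\langle\cdot\rangle$ is the average over $P=\lfloor\alpha NKL^2\rfloor$ independent examples. We assume that $g$ is odd, that $g'$ is a Schwartz function, and that the Gaussian means $g_1=\mathbb Eg'$ and $g_3=\mathbb Eg'''$ are nonzero. Both $\mathrm{erf}(x/\sqrt2)$ and $\tanh x$ qualify.

Put $\tilde g(x)=g(x)-g_1x$, and let $\psi(t)=\mathbb E\tilde g(x)\tilde g(x')$ for standard normals with correlation $t$. This is a series in $t^3,t^5,\dots$ with nonnegative coefficients, infinitely many of them positive. With $Q=JJ^T$, $R=JB^T$, $\bar J=K^{-1/2}\sum J_i$ and $\bar B=L^{-1/2}\sum B_j$, the generalization error is
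$$\varepsilon_g=\frac{g_1^2}{2}|\bar J-\bar B|^2+\frac{\psi(1)}2+\frac1{2K}\sum_{i,j}\psi(Q_{ij})-\frac1{\sqrt{KL}}\sum_{i,j}\psi(R_{ij}).\tag{1}$$

For a fixed $D>1$, the *plateau* is the set
$$\sum_{i,j}R_{ij}^2+\sum_{i\ne j}Q_{ij}^2\le D.\tag{2}$$
The left side tends to $1$ in the symmetric state of [1], and equals $K$ for a student identical to its teacher. Let $\mathcal N$ be the largest number of local minima of $\varepsilon_t$ that lie in (2) and have mutual Frobenius distances at least $K^{-3}$.

Define
$$a=2\psi(1)\psi'(1),\qquad b=\frac{\psi''(1)}{\psi'(1)}+\frac{\psi'(1)}{2\psi(1)}>3,\qquad s_\alpha=g_3^2\sqrt{\alpha/a},$$
$$F(s)=\ln s-\frac{(s^2-1)(s^2+b)}{2(1+b)s^2},\qquad \Sigma(\alpha)=F\big(\max(\sqrt b,s_\alpha)\big).\tag{3}$$
Here $F(1)=0$ and $F'(s)=-(s^2-1)(s^2-b)/((1+b)s^3)$. Thus $\Sigma$ is first a positive constant and then decreases through a unique zero $\alpha_d$.

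**Theorem.** *Fix $g$ as above, $\alpha>0$, $D>1$, $\delta>0$ and positive upper and lower bounds on $K/L$. For all sufficiently large $K$, the following hold with probability tending to one as $N\to\infty$.*

*(a) If $\alpha<\alpha_d$, then $|(NK)^{-1}\ln\mathcal N-\Sigma(\alpha)|\le\delta$. The lower bound is attained by nondegenerate minima with $Q_{ij}=\delta_{ij}+O(K^{-2})$ and $R_{ij}=(KL)^{-1/2}+O(K^{-2})$. Each is enclosed by a barrier of height at least $cNK^{-7/2}$ in $P\varepsilon_t$.*

*(b) If $\alpha>\alpha_d$, the set (2) contains no local minimum.*

For $g=\mathrm{erf}(x/\sqrt2)$ one has $\psi(t)=\frac2\pi\arcsin\frac t2-\frac t\pi$ and $g_3^2=1/4\pi$. Hence $a\approx0.001480$ and $b\approx4.127$. The rate is $\Sigma\approx0.0989$ for $\alpha\le16\pi^2ab\approx0.964$, and $\alpha_d\approx1.897$. The minima constructed in (a) have $\varepsilon_g\to1/3-1/\pi$.

The relevant scales are
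$$\Lambda=P/N\asymp K^3,\qquad \omega=\sqrt{a/(K\Lambda)}\asymp K^{-2},\qquad \chi=1/(\Lambda\omega)\asymp K^{-1}.$$
Sampling noise creates curvatures of order $\omega$. The teacher adds a curvature $-g_3^2/(KL)=-s_\alpha\omega$ in the directions of specialization, which removes the softest minima first. This mechanism was proposed for a spiked Gaussian model in [11].

We begin the proof with notation and three tools. Asymptotic symbols refer to $K\to\infty$ after $N\to\infty$, except for $o_N(1)$. Constants $c,C$ may depend on parameters fixed before $K$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. Put $\eta=K^{-20}$, $e=K^{-1/2}(1,\dots,1)^T$, $\Pi=I-ee^T$ and $\bar y=\bar B\cdot\xi$.

With $r=\sigma-\tau$, the gradient and Hessian of $r^2/2$ in $x$ are
$$d=\frac{r\,g'(x)}{\sqrt K},\qquad M=\frac{g'(x)g'(x)^T}{K}+\frac{r\,\mathrm{diag}\,g''(x)}{\sqrt K}.$$
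The functions $r,d,M$ are $C$-Lipschitz in $(x,y)$. Also $|r|\le C\sqrt K$, $\|M\|\le C$ and $|d|+|M|\le C(1+|r|)$. Let $\kappa=\mathrm{diag}\langle d_ix_i\rangle$. On the product of spheres, $\varepsilon_t$ has gradient and Hessian
$$\nabla=\langle d\xi^T\rangle-\kappa J,\qquad H[T]=\langle T\xi\cdot MT\xi\rangle-\mathrm{tr}\,T^T\kappa T .$$

We compare these with reference variables. Let $x^\circ$ be standard normal and independent of $y$. Define $r^\circ,d^\circ,M^\circ$ by replacing $x$ with $x^\circ$ and $g$ with $\tilde g$. The law of large numbers and permutation symmetry give
$$\mathbb E\,\Pi d^\circ d^{\circ T}\Pi=\frac{a+o(1)}K\Pi,\qquad \mathbb E(\Pi M^\circ\Pi)^2=\frac{ab+o(1)}K\Pi.\tag{4}$$
Moreover, for every matrix $Z$,
$$\frac Ka\,\mathbb E\,\mathrm{tr}(M^\circ Z)^2\le b\sum_jZ_{jj}^2+o(|Z|^2).\tag{5}$$
Indeed, the rank-one part of $M^\circ$ contributes $K^{-2}[\psi'(1)^2(\mathrm{tr}Z)^2+O(|Z|^2)]$ to the expectation. The diagonal part contributes $K^{-1}[2\psi(1)\psi''(1)\sum Z_{jj}^2+o(|Z|^2)]$, and the cross term is $O(K^{-3/2}|Z|^2)$.

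Call the input matrix $\Xi$ *regular* if every set of $k$ rows has squared operator norm at most $C(N+k\ln(\mathrm eP/k))$. By a union bound, Gaussian inputs are regular with high probability.

**Lemma 1.** *Let $\Xi$ be regular and $|J-J'|+|\Xi-\Xi'|/\sqrt P\le\varrho\le1$. Put $\varrho'=\varrho(1+\sqrt{\varepsilon_t})$. Then $|\nabla-\nabla'|\le C\varrho'$ and $\|H-H'\|\le C(\varrho'+1/\Lambda)$.*

*Proof.* The fields move by distances $\Delta_\mu$ with $\langle\Delta^2\rangle\le C\varrho^2$. This controls everything except the change of $M_\mu$, which is at most $C\min(1,\Delta_\mu)$. At most a fraction $C\varrho^2/t^2$ of the examples have $\Delta_\mu>t$. Applying regularity to them and integrating over $0<t<1$ gives $\|\langle\min(1,\Delta)\xi\xi^T\rangle\|\le C(\varrho+1/\Lambda)$. ∎

In the next two lemmas the $M_\mu$ are deterministic bounded symmetric $k\times k$ matrices, and $M^S=M(I+SM)^{-1}$. The vectors $\xi_\mu^\perp$ are the rows of $\mathcal CW$. Here $W$ is a standard normal $P\times n$ matrix, $n=N-O_K(1)$, and $\mathcal C$ is a contraction with $I-\mathcal C$ of rank bounded in $N$.

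**Lemma 2** ([12], Proposition 1 and Section 3). *Suppose the empirical law of the $M_\mu$ converges. For symmetric $\kappa$, the matrix $H_0=\langle M\otimes\xi^\perp\xi^{\perp T}\rangle-\kappa\otimes I$ has a limiting matrix-valued spectral measure. For $-z$ to the left of its support, its Stieltjes transform $S\succ0$, normalized as $P^{-1}$ times a partial trace, satisfies*
$$S^{-1}/\Lambda=\langle M^S\rangle-\kappa+z.\tag{6}$$
*The corresponding value of $n^{-1}\ln\det(H_0+z)$ is*
$$\Lambda\langle\ln\det(I+SM)\rangle-\Lambda\,\mathrm{tr}\,S(\kappa-z)-\ln\det(\Lambda S)-k.\tag{7}$$

The factor $\mathcal C$ does not affect the limit. Formula (7) follows from (6) by differentiating in $z$ and letting $z\to\infty$.

**Lemma 3.** *Let $\xi_\mu=(\xi_\mu^\parallel,\xi_\mu^\perp)$, with deterministic $\xi^\parallel_\mu$ of fixed dimension and bounded mean square. Let $S\succ0$ and $\|S\|\|M_\mu\|\le1/2$. With high probability, for all $T=(T_\parallel,T_\perp)$,*
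$$\langle T\xi\cdot MT\xi\rangle\ge\langle T_\parallel\xi^\parallel\cdot M^ST_\parallel\xi^\parallel\rangle+\mathrm{tr}\,T_\perp^T\big(\langle M^S\rangle-S^{-1}/\Lambda\big)T_\perp-o_N(1)|T|^2 .$$

*Proof.* We use Lehner's method [14], as in [15]. Without the error term, the difference of the two sides is $Y^T\mathbf MY-\mathbf D$, where $Y=I\otimes\Xi/\sqrt P$ and $\mathbf D$ is deterministic. Write $\mathbf M=\mathbf L\mathbf J\mathbf L$ with $\mathbf J^2=I$. The difference, shifted by $z$, is invertible exactly when the Gaussian matrix
$$\begin{pmatrix}z-\mathbf D&Y^T\mathbf L\\ \mathbf LY&-\mathbf J\end{pmatrix}$$
is invertible. This matrix has size $O(N)$ and bounded matrix variance, and the covariance of its entries has norm $O(1/N)$. By [13, Theorem 1.2], its spectrum then lies with high probability within $o_N(1)$ of the spectrum obtained with free semicircular entries. It therefore suffices to treat such entries.

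Write each entry as a creation operator plus its adjoint, and split $Y=Y_1+Y_2$, with the adjoints in $Y_2$. Then $Y_2Y_2^*\preceq n/P$. Completing the square gives
$$Y^*\mathbf MY\succeq Y_1^*\mathbf M^SY_1-Y_2^*S^{-1}Y_2 .$$
The $\perp\perp$ block of the first term is $(\langle M^S\rangle+o_N(1))\otimes I$. Its $\parallel\perp$ block is $O_K(P^{-1/2})$, because creation operators from different columns have orthogonal ranges. ∎

We also use the Gaussian change of variables [16]. If $\xi\mapsto\xi+v(\xi)$ is an orientation-preserving diffeomorphism, then
$$\mathbb E\,\det(I+\partial v)\,\mathrm e^{-v\cdot\xi-|v|^2/2}=1.\tag{8}$$

The first half of the Theorem is a first-moment bound. By Markov's inequality it gives (b) and the upper bound in (a).

**Proposition 4.** $\mathbb E[\mathcal N;\ \Xi\text{ regular}]\le\exp(NK[\Sigma(\alpha)+o(1)])$.

*Proof.* Fix a small $z>0$. Surround each minimum by the ellipsoid $|(H+z\omega)T|^2\le\eta K/\Lambda$, of radius $O(K^{-9})$. By Lemma 1, $H$ changes by $o(\omega)$ on it, so $|\nabla|^2\le(1+o(1))\eta K/\Lambda$ there. Comparing volumes,
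$$\mathcal N\le \mathrm e^{o(NK)}\int\Big(\frac P{2\pi\eta}\Big)^{NK/2}\mathrm e^{-P|\nabla|^2/2\eta}\det(H+z\omega)\,\mathbf 1\{|\nabla|\le K^{-10},\ H\succeq-\tfrac{z\omega}2\}\,dJ.\tag{9}$$
The integral runs over (2) with $D+1$ in place of $D$. The product of spheres has volume $(2\pi\mathrm e/N)^{NK/2}\mathrm e^{o(N)}$, so (9) is at most $\mathrm e^{CNK\ln K}$. At fixed $J$ we may thus discard events of probability $\exp(-cNK^{6/5})$.

Fix a generic $J$, and let $\xi^\parallel$ be the projection of $\xi$ on the span of $J$ and $B$. The Wasserstein distance between its empirical and Gaussian laws is $P^{-1/2}$-Lipschitz in the data. We may therefore assume that these laws are coupled with a displacement $\Delta$ satisfying
$$\mathbb E|\Delta|^2\le K^{-9/5}.\tag{10}$$
Condition on the $\xi^\parallel_\mu$, and pass to subsequences along which their law and the averages below converge.

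*Step 1: moments.* Since $|\kappa|\le C$, the gradient constraint gives $\langle(e\cdot d)(e\cdot x-\bar y)\rangle=O(K^{-1/2})$. By (10), this average is $g_1^2|\bar J-\bar B|^2+O(K^{-1/2})$. Hence $|\bar J-\bar B|=O(K^{-1/4})$.

For Gaussian fields write $x=Ry+E_0^{1/2}x^\circ$, where $E_0=Q-RR^T$. Then $\mathbb E|x-x^\circ|^2\le C$, and computing covariances with $\psi$ gives $\mathbb E(r-r^\circ)^2=O(K^{-1/2})$. Consequently $\Pi(d-d^\circ)$ and $\Pi(M-M^\circ)\Pi$ have mean squares $O(K^{-1/2})$.

Remove $e$, the eigendirections in which these two errors have second moment above $K^{-5/4}$, and those in which $E_0<1-K^{-1/4}$. This leaves a projection $\Pi'$ of rank $K'=K-O(K^{3/4})$. For the rest of this proof, $d,M,\kappa$ are compressed to its range. By (4) and (10), on this range
$$\langle dd^T\rangle=\frac{a+o(1)}K,\qquad\langle M^2\rangle\preceq\frac{ab+o(1)}K,\qquad \Pi'E_0^{-1}\Pi'\preceq1+o(1).$$

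The Gaussian factor in (9) gives the remaining input components the law $\mathcal CW$ of Lemma 2. Its weight is $(K\eta/a)^{NK/2}\mathrm e^{o(NK)}$. By Fischer's inequality, we may replace $H$ in the determinant by its block $H_0$ at a cost $\mathrm e^{o(NK)}$.

By Gaussian isoperimetry, we may assume that $W$ is within $\sqrt N K^{3/5}$ of a *typical* matrix, meaning one with all the high-probability properties used here. This perturbation does not change the limiting spectrum. Only limits supported in $[-z\omega/2,\infty)$ therefore contribute, and Lemma 2 applies with shift $z\omega$.

Let $s_j\ge z/2$ be the eigenvalues of $\chi S^{-1}$. Put $\Phi(Y)=\mathrm{tr}\,Y(\kappa-z\omega)-\langle\ln\det(I+YM)\rangle$. By (7), the conditional contribution to (9) has logarithm at most
$$N\Big[-\frac K2+\sum_j\ln s_j-\Lambda\Phi(S)+o(K)\Big].\tag{11}$$

*Step 2: stability against specialization.* We claim that the constraint $H\succeq-z\omega/2$ forces
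$$\frac1{K'}\sum_js_j\ge s_\alpha-o(1).\tag{12}$$
Let $B_1',\dots,B_L'$ be an orthonormal basis for the orthogonal complement of $J$ in the span of $J$ and $B$. Put $\zeta_k=B_k'\cdot\xi$.

The entries of $M\otimes\zeta$ have an empirical Gram matrix $\mathcal G$ of trace $O(K)$ and norm $O(K^{-4/5})$. For Gaussian fields the norm is $O(1/K)$, because $\zeta$ is independent of $x$ and $\mathrm{tr}(MY)=O(K^{-1/2}|Y|)$ in every $L^p$. The coupling (10) changes the whole family by a mean square $O(K\cdot K^{-9/5})$.

For $v$ in an orthonormal basis of the range of $\Pi'$, put $w_{vk}=\langle\zeta_kMv\otimes\xi^\perp\rangle$. These vectors depend on the columns of $W$ only through a subspace of $\mathbb R^P$ of bounded dimension, which we take to contain the range of $I-\mathcal C$. Project that subspace out of $W$ to obtain a matrix $H_0'$ independent of them. A typical $W$ has norm $O(\sqrt N)$ on this subspace and on its images under the entries of $M$. Thus $\|H_0-H_0'\|=O(1/\Lambda)$.

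Use the tangent test vectors
$$T=v\otimes B_k'+T_\perp,\qquad T_\perp=-\max(H_0'+z\omega,\ z\omega/2)^{-1}w_{vk}.$$
Quadratic forms in the Gaussian vectors $w_{vk}$ concentrate. So for typical $W$, averaging over $(v,k)$,
$$\operatorname{av}\big(H[T]+z\omega|T|^2\big)\le\frac1{K'}\mathrm{tr}\Big[\Big\langle(M-MSM)\frac{|\zeta|^2}L\Big\rangle-\kappa+z\omega\Big]+o(\omega).\tag{13}$$
Here $\mathcal C$ contributes at most $CK\|\mathcal G\|\|S\|/K^2=o(\omega)$. The same covariance computation gives
$$\operatorname{av}|T_\perp|^2\le C,\qquad\|\operatorname{av}T_\perp^TT_\perp\|\le\frac{C\|\mathcal G\|}{K^2\Lambda\omega^2}=O(K^{-9/5}).$$
Lemma 3, applied to $-M^2$ with $S=cI$, gives $\operatorname{av}\langle|MT\xi|^2\rangle=O(1/K)$.

Now keep the test vectors fixed and move $W$ by $\sqrt NK^{3/5}$. The vectors $T\xi$ change by an average mean square $O(K^{-18/5})$. The left side of (13) therefore changes by $O(K^{-23/10})=o(\omega)$. Hence the right side is at least $-o(\omega)$.

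With $Z=|\zeta|^2/L-1$, equation (6) now gives
$$\mathrm{tr}\,S^{-1}/\Lambda\ge-\langle Z\,\mathrm{tr}M\rangle-C\chi\langle|Z||M|^2\rangle-o(1/K).$$
The trace of $M$ is $|\Pi'g'|^2/K+rr_2$, where $r_2=K^{-1/2}\sum\Pi'_{ii}g''(x_i)$ is Lipschitz and at most $C\sqrt K$. For Gaussian fields, $|r|$, $|r_2|$ and $\sqrt K|Z|$ are at most $K^{1/20}$ outside an event of probability $\mathrm e^{-K^c}$. The coupling thus changes $Z\,\mathrm{tr}M$ and $|Z||M|^2$ by $O(K^{-2/5}|\Delta|+|\Delta|^2)$, whose mean is $o(1/K)$.

The Gaussian mean of $|Z||M|^2$ is $o(1)$. Differentiating (1) gives
$$\mathbb E\,Z\,\mathrm{tr}M=-\frac1{L\sqrt{KL}}\sum_{i,j}\Pi'_{ii}\,\psi''(R_{ij})\big(1-(R^TQ^{-1}R)_{jj}\big)=-\frac{g_3^2+o(1)}L .$$
We used $\psi''(t)=g_3^2t+O(t^3)$, $\sum R_{ij}=\sqrt{KL}\,\bar J\cdot\bar B$, and $\mathrm{tr}\,R^TQ^{-1}R\le C$, which follows from (2) and $RR^T\preceq Q$. This proves (12).

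*Step 3: the cost of stability.* For a small symmetric $Y$ on the range of $\Pi'$, apply (8) to each example with $v=(J-RB)^TE_0^{-1}Yd$. This moves $x$ by $Yd$ and fixes $y$. Under the gradient constraint, the resulting mean-one product is at least
$$\exp\big(-N[\Lambda\Phi(Y)+z\,\mathrm{tr}(Y/\chi)+\tfrac12|Y/\chi|^2+o(K)]\big)$$
whenever $\|Y\|=O(\chi)$. A net of $\mathrm e^{o(N)}$ matrices lets us choose $Y$ depending on the data, and add the bracket to that in (11).

Take $Y=S+\chi t$, where $t$ commutes with $S$ and has bounded eigenvalues $t_j$. By (6),
$$\Lambda[\Phi(Y)-\Phi(S)]=-\sum_j t_js_j+\tfrac12\mathcal B[t]+o(K),\qquad\mathcal B[t]=\Lambda\chi^2\langle\mathrm{tr}(M^St)^2\rangle .$$
Step 1 gives $\mathcal B[t]\le(b+o(1))\sum t_j^2$.

We also have $\mathcal B[t]\le\sum s_j^2t_j^2$. To see this, let $U\succ0$ be minus the derivative of $S$ with respect to the shift. Then (6) gives $U\succeq\Lambda S\langle M^SUM^S\rangle S$. The positive map on the right therefore has spectral radius at most one, and it is self-adjoint for the inner product $\mathrm{tr}(S^{-1}US^{-1}U')$.

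Finally $\mathcal B[t]\le\mathcal B[t_+]+\mathcal B[t_-]$, because $\mathrm{tr}(M^St_+M^St_-)\ge0$. We use the first bound for $t_+$ and the second for $t_-$.

Choose $t_j=t(s_j)$ as follows. For $s\le1$ put $t(s)=(s-1/s)/(1+s^2)$. From $s=1$ up to a large constant put $t(s)=(s-1/s)/(1+b)$, and keep $t$ constant beyond it. Apart from an error $O(z)$ with a constant independent of $z$, each eigenvalue contributes
$$\ln s-\tfrac12+\tfrac12(1/s+t)^2-ts+\tfrac12t^2\big(s^2\mathbf 1_{s\le1}+b\,\mathbf 1_{s>1}\big).$$
For $s\le1$ this is $\ln s-\tanh\ln s\le0$. In the middle range it equals $F(s)$. It is maximal at $\sqrt b$ and concave to the right of it. Jensen's inequality and (12) bound its average by $\Sigma(\alpha)+o(1)$. Letting $z\to0$ completes the proof. ∎

We turn to the lower bound. We plant a stable minimum in the data and show by a second moment that such data are not rare. Fix
$$s>s'>\max(\sqrt b,s_\alpha)\quad\text{with }F(s)>0,\qquad l=\frac{s+b/s}{1+b},\qquad\lambda=\chi l.$$

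Let $B_0$ be a unit vector orthogonal to the teacher, and put $\zeta=B_0\cdot\xi$. Let $V$ range over matrices with $VV^T=\Pi$ whose rows lie in the remaining $n=N-L-1$ dimensions. Consider the students
$$J(V)=e\,(m_1\bar B+m_2B_0)^T+\theta V,\qquad\theta^2=\frac{K-m_1^2-m_2^2}{K-1},$$
with $|m_1-1|\le C_0/K$ and $|m_2|\le C_0\Lambda^{-1/2}$. Put $u=V\xi$, $d_u=\theta\Pi d$ and $M_u=\theta^2\Pi M\Pi$.

Given $(y,\zeta)$, require $u+\lambda d_u$ to be standard normal in $e^\perp$. This proximal law is familiar from [7,8]. Relative to the Gaussian law, $u$ then has density
$$t=\det(I+\lambda M_u)\exp(-\lambda u\cdot d_u-\lambda^2|d_u|^2/2).$$
Let $\bar d(y,v)$ be the resulting mean of $e\cdot d$ when $e\cdot x=v$, and put $\rho(y)=\bar d(y,m_1\bar y)$. The derivative $\partial_v\bar d$ is bounded and tends to $g_1^2$ in probability, and $\mathbb E\rho^2\to g_1^2\psi(1)$.

Let $y$ be standard normal. Let $\zeta$ be an independent standard normal plus $\rho/\sqrt{\Lambda\mathbb E\rho^2}$. We write $\mathbb E_*$ for this joint law of $(y,\zeta,u)$, and $\mathbb E_0$ for the standard Gaussian law.

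Expansion in $\lambda$ shows that both $t$ and the full relative density $t_*$ equal
$$1-\lambda(\varphi+o(1)),\qquad\varphi=r^\circ K^{-1/2}\sum_i\big(x\tilde g'-g''\big)(x_i^\circ)-\psi'(1),\tag{14}$$
in every $L^p$. Here $x^\circ$ is $u$ plus an independent normal multiple of $e$. In particular, (4) and (5) hold for $d_u,M_u$ under $\mathbb E_*$, with $Z=\Pi Z\Pi$ in (5).

By symmetry, $\mathbb E_*d_uu^T=\theta^2\kappa\Pi$ for a scalar $\kappa=O(1/K)$. Integration by parts in $u+\lambda d_u$ gives
$$\mathbb E_*M_u-\theta^2\kappa\Pi=\lambda\,\mathbb E_*\big[d_ud_u^T+M_u^2(I+\lambda M_u)^{-1}\big]=(s+b/s+o(1))\,\omega\Pi,\tag{15}$$
and also $\Lambda\mathbb E_*\ln t=K[(1+b)l^2/2+o(1)]$. Furthermore,
$$\mathbb E_*(e\cdot d)\bar y=g_1^2(m_1-1)+O(1/K),\qquad\mathbb E_*(e\cdot d)\zeta=(g_1^2+o(1))m_2+O(\Lambda^{-1/2}),$$
with constants independent of $C_0$. For large $C_0$, the Poincaré–Miranda theorem gives $(m_1,m_2)$ for which these equal $\kappa m_1$ and $\kappa m_2$. Fix this choice. By symmetry, the mean gradient then vanishes in all directions of $\mathcal S=\mathrm{span}(B,B_0,V)$.

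Let $W$ be a standard normal $P\times n$ matrix. Let $\Xi(W)$ be the data with fields $(y_\mu,\zeta_\mu)$ whose remaining columns are those of $W$, projected orthogonally to the vector $\rho=(\rho(y_\mu))_\mu$.

These are essentially the true data. The part of the true inputs orthogonal to the teacher is a projected Gaussian matrix plus $\rho h^T/|\rho|$, where $h$ is an independent normal vector. Rotate $h$ onto $B_0$. The result is within $O_K(N^{1/6})$ of $\Xi(W)$ whenever $||h|-\sqrt N|\le1$ and $\langle\rho^2\rangle$, $\langle\rho\zeta\rangle$ are within $N^{-1/3}$ of their means.

Put $u_\mu=VW_\mu$ and $\hat d=d_u+(e\cdot d-c_0\rho)e$, where $c_0\rho$ is the $L^2(\mathbb E_*)$ projection of $e\cdot d$ on $\rho$. Since $\partial_v\bar d$ is bounded,
$$\mathbb E\,\big|\mathbb E_*[\hat d\mid y,\zeta]\big|^2=O(1/\Lambda).\tag{16}$$
The *planted law* at $V$ is defined by the probability density
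$$\mathcal L_V=\prod_\mu t_\mu\cdot\det\Big(I+\frac{\langle\hat d\hat d^T\rangle}\eta\Big)^{\frac{n-K+1}2}\exp\Big(-\frac P{2\eta}\big|\langle\hat dW^T\rangle(I-V^TV)\big|^2\Big).\tag{17}$$

Call $V$ *good* if the following hold:

- The empirical averages of functions of $(y,\zeta,u)$ used here are within $N^{-1/3}$ of their $\mathbb E_*$ values.
- The exponent in (17) is $-NK(1/2+o(1))$.
- The data $\Xi(W)$ are regular, and at $J(V)$ we have $\varepsilon_t\le C$ and
$$|\nabla|^2\le(1+o(1))\frac{\eta K}\Lambda,\qquad H\succeq c\omega,\qquad\frac{\ln\det H}{NK}\ge\ln(\omega s)+\frac b{2s^2}-o(1).\tag{18}$$

**Lemma 5.** *Under the planted law at $V$, the matrix $V$ is good with high probability.*

*Proof.* The triples $(y_\mu,\zeta_\mu,u_\mu)$ are independent with law $\mathbb E_*$. Given them, the other input components have the form $\mathcal CW$. Projecting out $\rho$ moves the $u_\mu$ by $o_N(\sqrt N)$ in total, which Lemma 1 lets us ignore. The data differ from Gaussian data by bounded rows and a matrix of norm $O(\sqrt N)$, so they are regular. All other assertions except those on $H$ follow from the law of large numbers.

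Apply Lemma 3 with $S=(\chi/s')\Pi+K^{-5/2}ee^T$. By (15),
$$\mathbb E_*M^S-\kappa=(s+b/s-b/s'+o(1))\,\omega\Pi+(g_1^2+o(1))ee^T.\tag{19}$$
This exceeds $S^{-1}/\Lambda$ by $c\omega$, since $s+b/s>s'+b/s'$. It remains to treat tangent $T$ with rows in $\mathcal S$.

Write $[X]_T=T\xi\cdot XT\xi-\mathrm{tr}\,T^TXT$. Differentiating (1) gives $\mathbb E_0[M]_T\ge-(s_\alpha+o(1))\omega|T|^2$. By (19), it suffices to show that
$$\mathcal Z[T]=\mathbb E_0(t_*-1)[M]_T-\mathbb E_*[M-M^S]_T$$
is $o(\omega)|\Pi T|^2+o(1)|e^TT|^2$.

Call $T$ *soft* if $\Pi T=T$. For soft $T$, the $L^p$ bound for the Gaussian divergence [17] gives $g'(x)\cdot T\xi=O(|T|)$. Hence $|MT\xi|$ and $|MT|$ are $O(K^{-1/2}|T|)$ in $L^p$. As a bilinear form, $\mathcal Z$ is thus $O(1/K)$ in general, and $O(K^{-3/2})$ if one argument is soft.

If both arguments are soft, $\mathcal Z$ is $o(K^{-3/2})$. The sums in (14) have derivative $O(K^{-1/2})$ along every fixed unit vector. They are therefore asymptotically independent of any bounded number of linear forms, uniformly in those forms. The only term of $\mathcal Z$ that could exceed $O(\omega)$ is $\lambda K^{-1/2}\sum_i\mathbb E[\varphi r^\circ g''(x_i)((T_i\cdot\xi)^2-|T_i|^2)]$. It is $o(K^{-3/2})|T|^2$ by this independence and the oddness of $g''$.

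Let $\mathcal D=\{\Pi\,\mathrm{diag}(w)V\}$. For tangent $T$, the component of $\Pi T$ in $\mathcal D$ is $O(K^{-1/2}|T|)$, so it contributes $o(\omega)|T|^2$. The form $\mathcal Z$ is invariant under permutations of student and teacher units. The orthogonal complement of $\mathcal D$ among soft matrices splits into three inequivalent irreducible representations of dimension $\asymp K^2$, and the space $e^\perp\otimes\mathrm{span}(\bar B,B_0)$.

On each of the first three, $\mathcal Z$ is a scalar, determined by its trace. The traces of $[X]_T$ are
$$\mathrm{tr}(\Pi X)(|y|^2-\bar y^2-L+1),\qquad\tfrac12\big[\mathrm{tr}(\Pi X)(|u|^2-K+1)\pm(u\cdot Xu-\mathrm{tr}\,\Pi X)\big],$$
where the plus sign also includes $\mathcal D$. The traces of $\mathcal Z$ are thus $O(K^{-1/2})$, and the scalars are $O(K^{-5/2})$.

On the last space, $\mathcal Z$ is $O(\omega)$ times the correlation of a centred quadratic form in $(\bar y,\zeta)$ with $\varphi\,\mathrm{tr}\,\Pi M$ or $\mathrm{tr}(\Pi M)^2$. Now
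$$\mathrm{tr}\,\Pi M=\psi'(1)+r^\circ\Big(g_3\bar y+K^{-1/2}\sum_i(g''(x_i^\circ)-g_3x_i^\circ)\Big)+o(1),$$
and $\mathrm{tr}(\Pi M)^2=\psi'(1)^2+r^{\circ2}\psi''(1)+o(1)$. By the same asymptotic independence, these correlations are $o(1)$. Hence $H\succeq c\omega$.

For the determinant, apply Lemma 2 to the block $\Pi M\Pi$ with shift $z\omega$. Its transform is $(\chi/s(z))\Pi$, and (6) reads $s(z)+b/s(z)=s+b/s+z+o(1)$. Continuity from $z=\infty$ gives $s(0)=s+o(1)$. Then (7) and (15) give the value in (18). The remaining $O(N)$ dimensions cost $\mathrm e^{O(N\ln K)}$ by interlacing. ∎

Put $\mathsf Z=\int\mathcal L_V\mathbf 1\{V\text{ good}\}\,dV$, with normalized Haar measure. By Lemma 5, $\mathbb E\mathsf Z\to1$. The main estimate is the following.

**Proposition 6.** $\mathbb E\mathsf Z^2\le\exp(CNK^{-6})$.

Belius and Schmidt [10] found that the moments match in mixed spherical spin glasses when only the radial derivative is prescribed. Here the overlap of two points is a matrix and the landscape is not Gaussian. We reduce the problem to one dimension by a triangular change of variables.

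For two copies $V,V'$ put
$$q=VV'^T,\qquad\Theta=q^Tq,\qquad E=\Pi-\Theta.$$
Let $\Gamma=\mathbb E_*\hat d\hat d^T+\eta$, whose eigenvalues are $(a+o(1))/K$ on $e^\perp$ and $g_1^2\psi(1)+o(1)$ on $e$. Put $f=\Gamma^{-1/2}\hat d$. Under $\mathbb E_q$, the vectors $u,u'$ are Gaussian with cross-covariance $q$ and independent of $(y,\zeta)$. Define, entrywise in $q$,
$$p(q)=\frac{\psi'(q)}{\psi'(1)}=\sum_{k\ge2}p_kq^{\circ k},\qquad\nu=\frac1{K\psi(1)}\sum_{i,j}\psi(q_{ij}).$$
Then $0\le p(q)_{ij}\le q_{ij}^2$ and $|\nu|\le|q|^2/K$.

**Lemma 7.** *Both $\mathbb E_qff'^T$ and $\mathbb E_qtt'ff'^T$ equal $\frac{1+\nu}2\Pi p(q)\Pi+\nu ee^T$, up to an error of operator norm $o(1)$ and Frobenius norm $o(1)|q|+O(K^{-2})$. For the second matrix, $O(K^{-2})$ improves to $O(1/\Lambda)$.*

*Proof.* By (14) and (16), the conditional means given $(y,\zeta)$ account for the $O$ terms.

Consider a permutation-equivariant function with conditional mean zero. Conditioning on the other copy applies $q^T$ to each index of its Hermite tensors. Keeping one of these factors and using Schur's lemma shows that its $L^2$ norm shrinks by at least the factor
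$$|q|/\sqrt{K-1}.\tag{20}$$
Also, an equivariant function with values in $e^\perp$ has covariance proportional to $\Pi$. We may therefore change $\Pi f$ by $o(\sqrt K)$ and $e\cdot f$ by $o(1)$ in $L^2$.

So we drop $t$, use the reference variables, truncate the Hermite series, and replace products by Wick products. The pairings that match $\tilde g$ with $\tilde g$ and $\tilde g'$ with $\tilde g'$ give the stated matrix.

Every other pairing in the $\Pi$ block is a multiple of
$$K^{-1}q^{\circ i}\circ\big(q^{\circ j}(q^{\circ k})^Tq^{\circ m}\big),\qquad j+m>0,$$
with $i+j,\ i+m$ even and positive, and $k+j,\ k+m$ odd and at least $3$. Entrywise multiplication by $q$ contracts both norms. Entrywise powers of degree at least two have absolute row and column sums at most one. These two facts bound each such term by $O(1/K)$ in operator norm and $O(|q|/K)$ in Frobenius norm, including the cases $j=0$, $k=0$ and $m=0$. The $j$th entry of the mixed block is $O(\Theta_{jj}/K)$. ∎

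*Proof of Proposition 6.* Up to polynomial factors, $q$ has density $(\det E)^{(n-2K+1)/2}$, where determinants and inverses of $E$ are taken on $e^\perp$. Put $\gamma=\langle ff'^T\rangle$. Integrate out the columns orthogonal to both $V$ and $V'$. Together with the determinants in (17), this gives $\det(I-\gamma^T\gamma)^{-N/2}\mathrm e^{o(N)}$.

Since $\mathbb E\prod(t_\mu t'_\mu)^2\le\mathrm e^{CNK}$, we may again discard events of probability $\exp(-cNK^{6/5})$. In particular, we may assume
$$|\gamma-\mathbb E_qff'^T|\le K^{-1/4}.$$
Indeed, for good $V,V'$ truncation to $|f|,|f'|\le K^{3/5}$ has negligible effect, and Bernstein's inequality then gives probability $\exp(-cNK^{13/10})$.

Divide the values of $\gamma$ into $\mathrm e^{o(N)}$ cells of diameter $o_N(1)$. Let $\mathrm e^{N\mathcal E}$ be the contribution of one $q$ and one cell. We must show $\mathcal E\le CK^{-6}$.

*Small overlaps, $|q|\le\delta_0$.* Bound the remaining Gaussian factors by one. As a function of $u$, the variable $t-1$ has no Hermite component of degree one, by symmetry. By (14), its component of degree two is $o(\lambda)$. The argument for (20), used on two indices, gives
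$$\Lambda(\mathbb E_qtt'-1)\le(C\delta_0+o(1))|q|^2.$$
On the cell, $-\frac12\ln\det(I-\gamma^T\gamma)\le|\gamma|^2=2\langle f\cdot\gamma f'\rangle-|\gamma|^2$. The expectation now factorizes over examples. Since $|f|\le CK$, we may expand $\exp(2f\cdot\gamma f'/\Lambda)$ to second order. For small $\delta_0$, Lemma 7 gives
$$\mathcal E\le-\tfrac14|q|^2+2|\gamma|\,(2\delta_0|q|+C/\Lambda)-\tfrac12|\gamma|^2\le C\Lambda^{-2}.$$

*A bound for $|q|\ge\delta_0$.* For a small matrix $X=\Pi X\Pi$, put $T=XE^{-1}(V'-q^TV)$. Then
$$TV^T=0,\qquad TV'^T=X,\qquad TT^T=XE^{-1}X^T.$$
Apply (8) to each row of $W$, with $v=T^T(\hat d'-\mathsf R\hat d)$ and $\mathsf R=\Gamma^{1/2}\gamma^T\Gamma^{-1/2}$. This shift fixes $u$, so (8) holds conditionally on $(y,\zeta,u)$. Its Jacobian is $\det(I+M_u'X^T)$, whatever the size of $\mathsf R$.

Bound the two remaining Gaussian factors by $-|Y|^2/2\eta\le\pm\mathrm{tr}\,Y^TT'+\eta|T'|^2/2$, with $T'=T$ and $T'=\mathsf R^TT$ respectively. Factor out the mean-one product from (8) together with $\prod t_\mu$. What remains is fixed by the cell and by the goodness of $V'$.

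To state the result, put
$$A=\Pi(I-\gamma^T\gamma)\Pi,\qquad\Psi(X)=\mathbb E_*\big[d_u\cdot Xu-\ln\det(I+M_uX^T)\big].$$
Write $X=(\Lambda\Gamma|_{e^\perp})^{-1/2}\hat X$. In these units $\lambda$ becomes $l+o(1)$, which we again call $l$. Up to $O(K^{-10})$,
$$\mathcal E\le\tfrac12\ln\frac{\det E}{\det(I-\gamma^T\gamma)}+\Lambda[\Psi(X)-\Psi(\lambda\Pi)]+\tfrac12\mathrm{tr}(A\hat XE^{-1}\hat X^T)-\tfrac12l^2(K-1).$$
Let $Z=\hat X-l\Pi$. If $\|X\|=o(1)$, the exact identity in (15) and the bound (5) give
$$\Lambda[\Psi(X)-\Psi(\lambda\Pi)]\le-l\,\mathrm{tr}Z+\tfrac b2\sum_jZ_{jj}^2+o(|Z|^2).$$
Only diagonal entries appear at leading order, so we choose $\hat X$ triangular.

For some $0<\vartheta\le1$, take Cholesky factorizations
$$\bar A=A+ee^T=\mathsf A\mathsf A^T,\qquad\bar E=E+\vartheta ee^T=\mathsf E\mathsf E^T.$$
Call $\mathsf A_{jj}^2$ and $\mathsf E_{jj}^2$ the *pivots*; they are monotone in the matrix. Let $w_j=\mathsf A_{jj}^2/\mathsf E_{jj}^2$, and choose
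$$\bar X=\mathsf A^{-T}\,\mathrm{diag}\Big(\frac{(1+b)\,l\sqrt{w_j}}{w_j+b}\Big)\,\mathsf E^T,\qquad\hat X=\Pi\bar X\Pi.$$
Then $\bar X_{jj}=(1+b)l/(w_j+b)$ and $\mathrm{tr}(\bar A\bar X\bar E^{-1}\bar X^T)=\sum w_j\bar X_{jj}^2$. The projections change the bound by at most $-\frac12(e\cdot\bar Xe-l)^2+o(|\bar X-lI|^2)$. Therefore
$$\mathcal E\le\sum_jh(w_j)+o(|\bar X-lI|^2)+\tfrac12\ln\frac{\det\bar A}{\vartheta\det(I-\gamma^T\gamma)}+O(K^{-10}),\tag{21}$$
$$h(w)=-\tfrac12\ln w+\frac{(1+b)^2l^2}2\Big(\frac1{1+b}-\frac1{w+b}\Big).$$

We have $h(1)=0$. For the limiting value of $l$,
$$h'(w)=-\frac{(w-s^2)(w-b^2/s^2)}{2w(w+b)^2},\qquad h(s^2)=-F(s)<0.$$
This forces $b^2/s^2>1$, and hence
$$h(w)\le-c\min(w-1,1)\qquad(w\ge1).\tag{22}$$
The bound persists for nearby $l$. Moreover, $h$ is Lipschitz in $\ln w$. The estimate $h(w)\le C-\frac12\ln w$ absorbs the bounded deficit in the power of $\det E$.

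*Intermediate overlaps, $\delta_0^2\le|q|^2\le(1-\delta_1)K$.* Take $\vartheta=1$. By Lemma 7, $\|\gamma\|\le1-c$ and $|\gamma e|=o(|q|)$. The logarithm in (21) is thus $o(|q|^2)$.

The rows of $p(q)$ sum to at most one, and its columns to at most $\Theta_{jj}$. Hence $p(q)^Tp(q)\preceq\mathrm{diag}\,\Theta$, and
$$\bar A+\Delta\succeq I-(1-\delta_1/2)\,\mathrm{diag}\,\Theta,\qquad\Delta\succeq0,\quad\mathrm{tr}\,\Delta=o(|q|^2).$$
Since $\bar A\succeq cI$, adding $\Delta$ raises the logarithms of the pivots by $o(|q|^2)$ in total.

Put $\epsilon_j=1-\mathsf E_{jj}^2\ge\Theta_{jj}$. Apart from these losses, $w_j\ge1+\delta_1\epsilon_j/2$. So (22) gives $\sum h(w_j)\le-c\sum\epsilon_j$, where $\sum\epsilon_j\ge|q|^2$.

A positive definite matrix with diagonal at most one has a Cholesky factor $\mathsf C$ with $|\mathsf C-I|^2\le2\sum(1-\mathsf C_{jj}^2)$. It follows that $|\bar X-lI|^2\le C\sum\epsilon_j$. Thus $\mathcal E<0$.

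*Large overlaps, $|q|^2\ge(1-\delta_1)K$.* Here $A$ may be nearly singular, so we need a relative estimate. The randomness of the teacher's output provides it. Since $\sum kp_k>2$, we can fix $k_0$ with $\sum_{k\le k_0}kp_k>2$. Put
$$\Omega=\tfrac12\sum_{k\le k_0}p_k\sum_{i<k}\Pi^{\circ i}\circ\Theta^{\circ(k-1-i)}.$$
Then $E\circ\Omega=\frac12\sum_{k\le k_0}p_k(\Pi^{\circ k}-\Theta^{\circ k})$. We have $cI\preceq\Omega\preceq CI$, and $\Omega_{jj}\ge1+c$ when $\Theta_{jj}$ is close to one.

We claim that for each fixed $\delta_2>0$, outside an event of probability $\mathrm e^{-cP}$,
$$A\succeq(1-\delta_2)E\circ\Omega+\eta\quad\text{on }e^\perp.\tag{23}$$
For $v\perp e$ and any $v'$, put $G=v\cdot f'-v'\cdot f$ and $w=v\cdot(E\circ\Omega)v$. Note that $w\ge c\sum v_j^2E_{jj}$.

Given $(\bar y,\zeta,u)$, the variables $y$ and $u'$ are independent. Draw $m$ copies of each. Up to terms depending only on $i$ or only on $k$, the $m^2$ values of $G$ are
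$$G_{ik}=-(1+o(1))\,a^{-1/2}\,\tau(y^i)\;v\cdot g'(x'^k).$$
Hence $\sum G_{ik}^2\ge Y$, where $Y$ is $(1+o(1))/a$ times the product of the centred sums of squares of the two factors.

For bounded $(\bar y,\zeta)$, the conditional variance of $\tau$ tends to $\psi(1)$. By Hermite expansion, the conditional variance of $v\cdot g'(x')$, averaged over $u$, is at least $(2-o(1))\psi'(1)w$. So $\mathbb EY\ge(1-o(1))(m-1)^2w$.

The $L^4$ Poincaré inequality gives
$$\mathbb EY^2\le C\,\mathbb E|E^{1/2}(v\circ g''(x'))|^4\le Cw^2.$$
For the last step, replace $x'$ by independent normals, which makes the $g''(x_j')$ independent and centred. This moves each coordinate by $O(K^{-1/2})$, and the error is controlled by $E\preceq K\,\mathrm{diag}E$.

Subadditivity of $1-\mathrm e^{-x}$ gives
$$\mathbb E(1-\mathrm e^{-\beta G^2})\ge m^{-2}\,\mathbb E(1-\mathrm e^{-\beta Y}).$$
Take $m$ and the bound on $(\bar y,\zeta)$ large, and then $\beta=c/w$ with $c$ small. The right side is at least $(1-\delta_2/2)\beta w$. Chernoff's bound gives $\langle G^2\rangle\ge(1-\delta_2)w$ outside an event of probability $\mathrm e^{-cP}$. A net of $(v,v')$, of size independent of $N$, and minimization over $v'$ prove (23). The regularization $\eta$ absorbs the net error.

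Take $\vartheta=\eta^2$. Since $e\cdot(E\circ\Omega)e\le C\delta_1$, choosing $\delta_1$ small extends (23) to
$$\bar A\succeq(1-2\delta_2)\,\bar E\circ\Omega.$$
As in Oppenheim's inequality, the $j$th pivot of $\bar E\circ\Omega$ is at least $\Omega_{jj}\mathsf E_{jj}^2$. To see this, subtract $\mathsf E_{jj}^2$ from the last diagonal entry of the leading $j\times j$ block of $\bar E$, and apply the Schur product theorem.

Thus all $w_j\ge c$, and all but $\sqrt{\delta_1}K$ of them exceed $1+c$. Choosing first $\delta_2$ and then $\delta_1$ small gives $\sum h(w_j)\le-cK$. The logarithm in (21) is $O(\ln K)$.

It remains to bound $\bar X$. Order the units so that the entries of $\mathsf D=\mathrm{diag}\bar E$ decrease. Since $\bar X$ is upper triangular and $\bar A\succeq c\mathsf D$,
$$|\bar X|^2\le|\mathsf D^{1/2}\bar X\mathsf D^{-1/2}|^2\le C|\mathsf E^T\mathsf D^{-1/2}|^2=CK.$$
Hence $\mathcal E<0$ here too. In both of the last two ranges $\|X\|=O(K^{-1/2})$, as (21) required. ∎

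*Proof of the lower bound.* Suppose $\mathsf Z\ge1/2$. For good $V$,
$$\frac{\ln\mathcal L_V}{NK}=\frac{(1+b)l^2}2+\frac12\ln\frac a{K\eta}-\frac12+o(1).\tag{24}$$
The good $V$ therefore have Haar measure at least $1/(2\max\mathcal L_V)$.

The $K^{-20}$-neighbourhood of the whole family $\{J(V)\}$ fills a fraction $\mathrm e^{-O(N\ln K)}$ of the product of spheres. This follows from the usual entropy $\frac N2\ln\det$ of the overlap matrix, in which only one eigenvalue is small. By rotation invariance, the part of this neighbourhood near good $V$ is at least proportional to their Haar measure.

By (18) and Lemma 1, every point of that part lies in an ellipsoid $|HT|^2\le(1+o(1))\eta K/\Lambda$ around a nondegenerate minimum. This minimum is the only critical point within distance $K^{-9/4}$. Each ellipsoid has volume $(2\pi\mathrm e\eta/P)^{NK/2}\mathrm e^{o(NK)}/\det H$. Dividing the volumes and using (18) and (24), the number of minima of $\Xi(W)$ has logarithm at least
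$$NK\Big[\frac12+\ln s+\frac b{2s^2}-\frac{(s+b/s)^2}{2(1+b)}-o(1)\Big]=NK[F(s)-o(1)].$$

By Proposition 6 and the Paley–Zygmund inequality, $\mathsf Z\ge1/2$ has probability at least $\exp(-CNK^{-6})$. With comparable probability, the true data lie within $O_K(N^{1/6})$ of data having these minima.

Following an idea of Frieze [18], we finish by concentration. By Gaussian isoperimetry, the true data are with high probability within $C\sqrt NK^{-3}$ of such data. Apply Lemma 1 with $\varrho=O(K^{-9/2})$. At each former minimum the gradient is now $O(K^{-9/2})$, and $H\succeq c\omega$ on the ball of radius $K^{-9/4}$.

Each ball therefore contains a true minimum within $O(K^{-5/2})$ of its centre, enclosed by a barrier of height $cP\omega K^{-9/2}\asymp NK^{-7/2}$. These minima remain $K^{-3}$-separated and have the stated overlaps. Letting $s$ decrease to $\max(\sqrt b,s_\alpha)$ completes the proof of the Theorem. ∎

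In summary, the typical number of plateau minima of a wide soft-committee machine has the exponential rate (3), and they disappear at $P\sim\alpha_dNKL^2$. For matching error-function networks this is $1.90\,NK^3$, one power of $K$ beyond the high-temperature scale of [1]. The number of examples per weight needed to remove them, $\alpha_dL^2$, depends on the size of the teacher only. Widening the student by a constant factor does not reduce it.

The Theorem concerns the landscape on the set (2), with $N\to\infty$ taken first. It does not cover students in which many units nearly coincide or cancel, and it does not show that training from a random start reaches the minima counted here. Those questions, and the sharp crossover to $4\pi NK^2/\beta$ at high temperature, are left for further work.
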